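# Enrichment without Anchors: Two Biased Signals Identify What Users Value

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that aims at enrichment must distinguish it from temptation, yet both clicks and ratings mix the two. Existing remedies designate some signal as a trustworthy anchor. We prove that none is needed. Suppose that enrichment and temptation each depend on $d$ unknown item features, $k$ of which are not shared with the other. Suppose also that each of $m$ users reveals only two rankings, one by choice and one by rating, with ratings leaning more toward enrichment by an unknown amount. For almost all tastes, every user's enrichment is identified if $m(k-1)>dk$, and identification fails if $m(k-1)<dk$. When no features are shared and $d\ge2$, exactly $d+2$ users are needed. The positive result extends to unknown nonlinear features, tastes and mixing rules. For linear tastes without shared features, a spectral algorithm separates the two feature spaces from four random recommendations per user. Finally, when users draw outside options from a common unknown distribution, we learn a recommender whose consumed enrichment approaches the full-information optimum, without surveys.

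## 1 Introduction

Online platforms see what people choose and what they say about it afterwards. Neither is quite what people value. Choices respond to impulse, so optimizing engagement can leave users worse off [12]. Ratings are more reflective, but a guilty pleasure can still earn five stars. Kleinberg et al. [11] call the task of recovering mental states from such behavior the *inversion problem*.

Work on this problem commonly rests on two premises:

1. Signals that are contaminated by unknown amounts cannot determine what users value.
2. The designer must therefore declare some signal, person or item to be a reliable reference.

We show that both premises fail in a natural model of recommendation, and we locate the point at which they fail.

### 1.1 Temptation

Our starting point is the model of Anwar, Dhillon and Schoenebeck [2]. Each item offers a user some *enrichment* and some *temptation*, and both have low rank across the population. Choices follow one personal mixture of the two. Ratings follow another, with more weight on enrichment. Anwar et al. prove that greedy recommendation is optimal under perfect information. They fit the model by gradient descent and evaluate it in simulations. Whether the data determine enrichment at all is left open.

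There is reason for doubt. One user's two mixtures are consistent with a continuum of enrichment functions. Armstrong and Mindermann [3] show that behavior cannot in general be separated into preferences and irrationality. Gamba et al. [7] recently proved that the factor model behind Community Notes cannot separate quality from ideology without an anchor.

Positive results have accordingly supplied a reference. Gul and Pesendorfer [9] use preferences over menus, expressed before temptation acts. Milli et al. [16] use an anchor behavior, and Agarwal et al. [1] assume that lasting effects on return visits come from utility. In the formally similar problem of separating the members of a household, Chiappori and Ekeland [6] use goods known to be irrelevant to one member. Multi-task disentanglement [14] instead relies on tasks that use only some of the latent features. In our setting, every observed signal may use all of them.

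**Our first contribution is a sharp threshold for identifying enrichment with no anchor** (Theorem 1). A user's two signals span a plane, and that plane must meet both the enrichment space and the temptation space. With enough users, no other subspace of the same dimension meets all the planes. For $d=k=2$, this is the classical fact that four general lines in projective three-space have two transversals [10]. Here the two transversals are enrichment and temptation. Applying the argument to gradients removes every linearity assumption (Theorem 2).

### 1.2 Learning from Data

Real logs contain a few noisy interactions per user, and only consumed items are rated. Methods for pooling small tasks [13] can estimate the span of all users' tastes, but do not split that span into enrichment and temptation.

**Our second contribution is a polynomial-time estimator of this split that uses four rounds per user** (Theorem 3). It allows each user an unknown rating scale and unknown outside options, and it needs no correction for selective rating. It combines Brillinger's observation on Gaussian designs [5], products of independent estimates [13], and the idea of finding a hidden direct sum through the linear maps that preserve the data [8].

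### 1.3 Optimizing Enrichment

A recommendation helps only if it improves on what the user would otherwise have done. To evaluate this, Anwar et al. assume that outside choice scores have a known distributional form, that they are independent of outside enrichment, and that mean outside enrichment is available, for instance from a survey.

**Our third contribution replaces these three assumptions by a common, unknown distribution of outside options** (Theorem 4). The enrichment gained from an item is then a derivative of a surplus function that click rates reveal. This is an envelope argument of the kind used in discrete choice theory [15]. The estimator of Theorem 3 supplies the direction in which to differentiate.

## 2 Behavioral Model

An item is described by an observed vector $z\in\mathbb R^n$. It gives user $j\in\{1,\dots,m\}$ **enrichment** $u_j\cdot z$ and **temptation** $v_j\cdot z$. The **tastes** satisfy $u_j\in X$ and $v_j\in Y$, where $X$ and $Y$ are unknown $d$-dimensional subspaces. This is the bilinear model of [2], with the two item embeddings observed only through an unknown linear mixing. Write

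$$D=\dim(X+Y)=d+k,$$

and assume $D\ge2$. Thus each space has $k$ dimensions beyond their intersection. In the synthetic simulations of [2], $k=d=3$.

The user's **choice vector** and **feedback vector** are

$$c_j=\lambda_j^Cu_j+(1-\lambda_j^C)v_j,\qquad r_j=\lambda_j^Fu_j+(1-\lambda_j^F)v_j,$$

with unknown weights $0<\lambda_j^C<\lambda_j^F<1$. In each round, the user compares a recommended item $z$ with a hidden outside option. The user consumes $z$ if $c_j\cdot z$ is at least the choice score of that option. A consumed item becomes unavailable, and its rating is a monotone function of $r_j\cdot z$, possibly with noise.

**Explanations.** To study identification, we give the platform each user's choice ranking and feedback ranking on an open set of items. Equivalently, it knows $c_j$ and $r_j$ up to positive factors. We write $a\sim b$ when $a$ is a positive multiple of $b$.

An *explanation* consists of subspaces $X',Y'$ of dimension at most $d$, tastes $u'_j\in X'$ and $v'_j\in Y'$, and admissible weights, which together produce the same rankings. It need not have the same $k$. The model is *identified* if every explanation has $u'_j\sim u_j$ and $v'_j\sim v_j$ for all $j$. The remaining scale factor does not affect which recommendations are optimal for a user.

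## 3 Model Identification

### 3.1 Linear Tastes

**Theorem 1.** *For Lebesgue-almost every choice of tastes in $(X\times Y)^m$, the following hold for all admissible weights.*

*(a) If $m(k-1)>dk$, the model is identified.*

*(b) If $m(k-1)<dk$, some explanation reproduces every $c_j$ and $r_j$ exactly but changes a user's enrichment ranking. In particular, no number of users suffices when $k\le1$.*

*(c) If $k=d\ge2$, the model is identified if and only if $m\ge d+2$.*

*Proof sketch.* The platform observes the plane $P_j=\operatorname{span}(c_j,r_j)=\operatorname{span}(u_j,v_j)$. A $d$-dimensional subspace of $X+Y$ has $dk$ degrees of freedom, and meeting a plane imposes $k-1$ conditions. The planes are not generic, since they all meet $X$ and $Y$. We therefore count separately for each way a candidate can overlap these spaces, and find that above the threshold only $X$ and $Y$ survive. The inequality $\lambda^F_j>\lambda^C_j$ tells them apart. Below the threshold, $X$ can be deformed. Appendix A gives the full proof. ∎

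**Remark.** The rank need not be known exactly. If explanations may have dimension $d'$, where $d\le d'\le D-2$ and $m>2d'$, then they still recover the tastes of all but $2(d'-d)$ users (Appendix A). At $d'=D-1$ the constraint disappears, because a hyperplane meets every plane.

### 3.2 Nonlinear Tastes

Now let items range over an open set $\Omega\subseteq\mathbb R^n$, and let

$$u_j=a_j\circ x,\qquad v_j=b_j\circ y,\qquad c_j=C_j(u_j,v_j),\qquad r_j=F_j(u_j,v_j).$$

The feature maps $x,y:\Omega\to\mathbb R^d$, tastes $a_j,b_j:\mathbb R^d\to\mathbb R$ and mixing rules $C_j,F_j:\mathbb R^2\to\mathbb R$ are all unknown $C^1$ functions. The mixing rules have positive partial derivatives, and ratings lean toward enrichment:

$$\partial_1F_j/\partial_2F_j>\partial_1C_j/\partial_2C_j .$$

The Jacobians of $x$, $y$ and $(x,y)$ have ranks $d$, $d$ and $d+k$ everywhere. An explanation is any model of this form that produces the same two rankings of $\Omega$ for each user. We impose no rank conditions on its Jacobians.

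To exclude coincidences, fix arbitrary $C^1$ functions $a_j^0,b_j^0$ and put $a_j(x)=a_j^0(x)+\alpha_j\cdot x$ and $b_j(y)=b_j^0(y)+\beta_j\cdot y$.

**Theorem 2.** *Suppose that $m(k-1)>dk$, or that $k=d\ge2$ and $m\ge d+2$. For almost every $(\alpha_j,\beta_j)_{j\le m}$, every explanation satisfies the following for all $j$.*

*(a) Near each item at which $\nabla u_j\ne0$, the functions $u'_j$ and $u_j$ induce the same ranking.*

*(b) Suppose also that $k=d$, that the level sets of $x$ and of $y$ are connected, and that $(x,y)$ maps $\Omega$ onto $x(\Omega)\times y(\Omega)$. Then $u'_j$ and $u_j$ induce the same ranking on all of $\Omega$.*

*The same statements hold for temptation.*

*Proof sketch.* A ranking reveals the direction of its gradient. At each item the gradients form a linear model, so Theorem 1 applies there. For (b), this reveals which changes to an item leave temptation fixed. Along such changes, choices reveal enrichment. See Appendix B. ∎

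For example, (b) covers any diffeomorphism $(x,y)$ of $\mathbb R^{2d}$, and tastes with any number of peaks.

## 4 Model Estimation

We return to linear tastes, and take $k=d\ge2$ and $\mathbb R^n=X\oplus Y$. Let $\Pi$ be the projection onto $X$ along $Y$. Since $\Pi c_j\sim u_j$, a platform that knows $\Pi$ can compute enrichment from choices, even for users who never rate.

### 4.1 Historical Data

Users are drawn independently from a population in which the directions of $u_j$ and $v_j$ have a joint density. Each user takes part in four warm-up rounds, which are i.i.d. given the user. In each round:

1. The platform recommends $z\sim\mathcal N(0,I_D)$.
2. An outside choice score is drawn independently of $z$, from an arbitrary user-specific distribution on $\mathbb R$. The platform records the indicator $A$ that $z$ is consumed.
3. If $A=1$, it records a rating $R\in[0,1]$. Given the user, item and outside score, $R$ has mean $f_j(r_j\cdot z)$. The function $f_j$ is unknown, nondecreasing and nonconstant.

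### 4.2 Estimation Framework

Matrices carry the Frobenius inner product and norm. Define

$$a\wedge b=ab^\top-ba^\top,\qquad L_w(M)=Mw+wM^\top,$$

so that $L_{a\wedge b}(M)=Ma\wedge b+a\wedge Mb$. The reflection $J=2\Pi-I$ fixes $u_j$ and negates $v_j$. Hence $L_{u_j\wedge v_j}(J)=0$ for every user. We estimate the solution of these linear equations.

> **Algorithm 1: Separating enrichment from temptation**
>
> 1. For each user $j$ and round $t$, set $p_{jt}=A_{jt}z_{jt}$ and $q_{jt}=A_{jt}R_{jt}z_{jt}$.
> 2. Set $w_j=q_{j1}\wedge p_{j2}$ and $w'_j=q_{j3}\wedge p_{j4}$.
> 3. Form $\hat Q=\frac1{2m}\sum_j\big(L_{w_j}^*L_{w'_j}+L_{w'_j}^*L_{w_j}\big)$ and $\hat B=\frac1m\sum_jw_jp_{j4}p_{j3}^\top$.
> 4. Let the matrix $\hat M$ be a unit eigenvector for the smallest eigenvalue of $\hat Q$, signed so that $\langle\hat M,\hat B\rangle\ge0$.
> 5. Return $\hat\Pi=\frac12\big(I+\sqrt{D/\operatorname{tr}(\hat M^2)}\,\hat M\big)$. Report failure if the trace is not positive.

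Let $Q=\mathbb E\hat Q$ and $B=\mathbb E\hat B$. Three population quantities govern the error:

- The second smallest eigenvalue $\gamma$ of $Q$ measures the diversity of tastes and the strength of the signals.
- The norm $\Lambda=\|J\|$ grows as $X$ and $Y$ come close to overlapping.
- The margin $\tau=\langle J,B\rangle/\Lambda$ measures how clearly the data indicate which space is enrichment.

**Theorem 3.** *Both $\gamma$ and $\tau$ are positive. If $0<\varepsilon\le\tau$, $0<\delta<1$ and*

$$m\ge\frac{10^4D^5\Lambda^6}{\delta\gamma^2\varepsilon^2},$$

*then $\|\hat\Pi-\Pi\|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof sketch.* Selection and the unknown rating scale bias $q_{jt}$, but its mean stays inside $P_j$. As a result, the conditional mean of $w_j$ is a positive multiple of $u_j\wedge v_j$. The kernel of $Q$ is then exactly the line through $J$, and eigenvector perturbation gives the bound. See Appendix C. ∎

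## 5 Recommender Design

We keep the setting of Section 4 and normalize $u_j$ and $c_j$ separately to unit length. The platform has a finite catalog in the unit ball and may also recommend nothing. In every round, an outside option $o$ is drawn independently from an unknown distribution $\nu$ on the unit ball. It has enrichment $u_j\cdot o$ and choice score $c_j\cdot o$. As in the simulations of [2], the distribution is common to all users, although they value its options differently.

For user $j$, the expected gain from recommending $z$ is

$$G(z)=\mathbb E\big[u_j\cdot(z-o)\,\mathbf 1\{c_j\cdot(z-o)\ge0\}\big].$$

This involves the enrichment of options that the platform never sees. However, barring ties, it is the derivative at $c_j$, in direction $u_j$, of the surplus

$$S_z(w)=\mathbb E\,(w\cdot(z-o))^+ .$$

For any user $i$ we have $S_z(c_i)=H_i(c_i\cdot z)$, where

$$H_i(t)=\int_{-1}^t\mathbb P(c_i\cdot o\le s)\,ds,\qquad -1\le t\le1,$$

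is the area under that user's click-rate curve. We can therefore estimate $G$ by comparing $j$ with someone who chooses as $j$ would with slightly more self-control.

Take unit estimates $\hat c_i,\hat u_j$, curve estimates $\hat H_i$, and a step $0<h\le\frac12$. Put $w=\hat c_j+h\hat u_j$ and $\bar w=w/|w|$. Let $i$ be the user whose $\hat c_i$ is nearest to $\bar w$, and define

$$\hat G(z)=\frac{|w|\,\hat H_i(\bar w\cdot z)-\hat H_j(\hat c_j\cdot z)}{h}.$$

The **learned greedy strategy** recommends the available item with the largest $\hat G$, or nothing if no value is positive. To measure near-ties, let $\psi(s)=\max_z\mathbb P(|c_j\cdot(z-o)|\le s)$, with the maximum taken over the catalog.

**Theorem 4.** *(a) Suppose that $\hat u_j$ and all estimated choice vectors have error at most $\varepsilon$, that all estimated curves have uniform error at most $\varepsilon$, and that $|\hat c_i-\bar w|\le\varepsilon$. For every horizon $T$, the expected enrichment of user $j$ under the learned greedy strategy is within*

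$$T\big(4\psi(2h)+24\varepsilon/h\big)$$

*of the optimum for a platform that knows all tastes, weights and $\nu$.*

*(b) Suppose that $\psi(0)=0$ and that the arc from $c_j$ to $u_j$ lies in the support of the population's choice directions. For any $\zeta,\delta>0$, finitely many users and warm-up rounds suffice, with a suitable $h$, to make this loss at most $\zeta T$ for all $T$, with probability at least $1-\delta$.*

*Proof sketch.* The finite difference has bias at most $2\psi(2h)$ and estimation error at most $12\varepsilon/h$. A uniform error in the greedy index costs at most twice that error per round. See Appendix D. ∎

**Remark.** With finitely many outside options and no ties, $\psi$ vanishes near zero, so the loss is $O(\varepsilon)$ per round for a small fixed $h$. If $c_j\cdot o$ has bounded density, taking $h=\sqrt\varepsilon$ gives $O(\sqrt\varepsilon)$. Some link between different users' outside options is necessary. Without one, shifting user $j$'s options orthogonally to $c_j$ would change $G$ and leave all data unchanged.

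## 6 Recommendation Design Philosophy

It is natural to treat the disagreement between clicks and ratings as noise, and to blend the two or keep only the better one. Our results give a reason to keep both. When $k=d$, either signal alone is compatible with almost any splitting of $X+Y$ into two $d$-dimensional spaces. The information lies in how the signals disagree across users.

The designer still makes two substantive assumptions: enrichment and temptation each pass through a limited set of features, and reflection leans toward enrichment. The first can be refuted by data, since above the threshold a generic collection of planes in $X+Y$ is met by no $d$-dimensional subspace. The second is a normative judgment, but it only decides which of two recovered spaces receives which name.

Theorem 1(b) marks the limit of this approach. If temptation merely reweights the same features that produce enrichment, these rankings cannot reveal it, and further assumptions or measurements are needed.

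## 7 Conclusion and Future Work

Two contaminated rankings per user can determine enrichment, even when features, tastes and mixing rules are unknown and nonlinear. In the linear model without shared features, the separation can be learned efficiently and leads to near-optimal recommendations.

Several questions remain. We have not settled the boundary case $m(k-1)=dk$ for $k<d$. Our finite-sample bounds assume Gaussian warm-up items, and we have not optimized their dependence on $D$. Finding the comparison user in Theorem 4 may require a population exponential in $D$. Finally, whether real enrichment and temptation have two or more unshared dimensions is an empirical question that we have not tested.

## References

[1] A. Agarwal, N. Usunier, A. Lazaric, M. Nickel. System-2 recommenders: Disentangling utility and engagement in recommendation systems via temporal point-processes. *FAccT*, 2024.

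[2] M. S. Anwar, P. S. Dhillon, G. Schoenebeck. Recommendation and temptation. *RecSys*, 2025. arXiv:2412.10595.

[3] S. Armstrong, S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. *NeurIPS*, 2018.

[4] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

[6] P.-A. Chiappori, I. Ekeland. The microeconomics of efficient group behavior: Identification. *Econometrica* 77, 2009.

[7] D. Gamba, S. Ha, D. M. Romero, G. Schoenebeck. Can ideologues agree on quality? From non-identifiable latent factors to collective outcomes. arXiv:2611.28615, 2026.

[8] A. Garg, N. Kayal, C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS*, 2020.

[9] F. Gul, W. Pesendorfer. Temptation and self-control. *Econometrica* 69, 2001.

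[10] S. L. Kleiman, D. Laksov. Schubert calculus. *American Mathematical Monthly* 79, 1972.

[11] J. Kleinberg, J. Ludwig, S. Mullainathan, M. Raghavan. The inversion problem: Why algorithms should infer mental state and not just predict behavior. *Perspectives on Psychological Science* 19, 2024.

[12] J. Kleinberg, S. Mullainathan, M. Raghavan. The challenge of understanding what users want: Inconsistent preferences and engagement optimization. arXiv:2202.11776, 2022.

[13] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[14] S. Lachapelle et al. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. *ICML*, 2023.

[15] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

[16] S. Milli, L. Belli, M. Hardt. From optimizing engagement to measuring value. *FAccT*, 2021.

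[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] Y. Yu, T. Wang, R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 2015.

## A Proof of Theorem 1

Let $Z=X+Y$. After discarding a null set of tastes, we may assume:

- $u_j$ and $v_j$ are independent for each $j$.
- Any $d$ or fewer of the $u_j$ are independent, and likewise for the $v_j$.
- Any $k$ or fewer of the $v_j$ are independent modulo $X$, and likewise for the $u_j$ modulo $Y$.

Since

$$r_j\wedge c_j=(\lambda_j^F-\lambda_j^C)\,u_j\wedge v_j, \tag{1}$$

the vectors $u'_j,v'_j$ of any explanation form a basis of $P_j$. We say that a subspace *meets* $P_j$ if the intersection is nonzero.

**Lemma 1.** *If each of $u'_j,v'_j$ lies in $\mathbb Ru_j\cup\mathbb Rv_j$, then $u'_j\sim u_j$ and $v'_j\sim v_j$.*

*Proof.* The vector $c_j$ has positive coordinates in both bases. So $u'_j,v'_j$ are positive multiples of $u_j,v_j$ in some order. Applying (1) to both models gives $u'_j\wedge v'_j\sim u_j\wedge v_j$, which excludes the reversed order. ∎

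**Lemma 2.** *Let $\ell\ge2$ and $m(\ell-1)>\ell(D-\ell)$. For almost all tastes, every subspace $W\subset Z$ of codimension $\ell$ that meets all the $P_j$ contains $X$ or $Y$.*

*Proof.* All sets below are semialgebraic. We use three standard facts [4]: projections do not increase dimension; the dimension of a set is at most that of its projection plus the largest fiber dimension; and sets of positive codimension are null.

Let $W$ contain neither $X$ nor $Y$, and let $\pi:Z\to Z/W$ be the quotient map. Put

$$a=\dim\pi X,\qquad b=\dim\pi Y,\qquad e=\dim(\pi X\cap\pi Y)=a+b-\ell .$$

Then $1\le a,b\le\ell$. Fix these numbers.

*Counting subspaces.* Take orthogonal complements within $Z$. The spaces $X^\perp$ and $Y^\perp$ have dimension $k$ and intersect trivially. The space $W^\perp$ intersects them in dimensions $\ell-a$ and $\ell-b$. Modulo these two intersections, $W^\perp$ is an $e$-dimensional subspace of a space of dimension $D-\ell+e$. So the family of such $W$ has dimension at most

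$$N_1=(\ell-a)(k-\ell+a)+(\ell-b)(k-\ell+b)+e(D-\ell).$$

*Counting tastes.* Fix $W$. It meets $P_j$ exactly when $\pi u_j$ and $\pi v_j$ are dependent. There are three cases.

- **Case 1:** $\pi u_j=0$. This has codimension $a$ in $X\times Y$.
- **Case 2:** $\pi v_j=0$. This has codimension $b$.
- **Case 3:** The images are nonzero and parallel. Both then lie in $\pi X\cap\pi Y$, so such pairs form a set of dimension at most $e+1$ in $\pi X\times\pi Y$. The codimension is at least $a+b-e-1=\ell-1$.

Fix an assignment of users to cases, with $m_1$ users in Case 1 and $m_2$ in Case 2. Since $\dim(W\cap X)=d-a<d$, general position gives $m_1\le d-a$. Likewise $m_2\le d-b$. The compatible tastes therefore have codimension at least

$$m(\ell-1)-m_1(\ell-1-a)-m_2(\ell-1-b)\ge m(\ell-1)-N_2,$$

where $N_2=(d-a)(\ell-a)+(d-b)(\ell-b)$.

*Combining the counts.* Because $d+k=D$,

$$N_1+N_2=\big((\ell-a)+(\ell-b)+e\big)(D-\ell)=\ell(D-\ell).$$

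The tastes compatible with some such $W$ thus have codimension at least $m(\ell-1)-\ell(D-\ell)>0$. There are finitely many choices of $a$, $b$ and the assignment, so their union is null. ∎

**Proof of (a).** The hypothesis forces $k\ge2$. Given an explanation, enlarge $X'\cap Z$ to a $d$-dimensional subspace $W\subset Z$. It contains every $u'_j$, so it meets every $P_j$. By Lemma 2 with $\ell=k$, it equals $X$ or $Y$. Now $P_j\cap X=\mathbb Ru_j$ and $P_j\cap Y=\mathbb Rv_j$, so $u'_j$ lies on one of these lines. The same holds for $v'_j$, and Lemma 1 applies. ∎

**Proof of the remark.** Take $\ell=D-d'\ge2$. Then $m>2d'$ implies $m(\ell-1)>\ell d'$. By Lemma 2, a $d'$-dimensional enlargement $W$ of $X'\cap Z$ contains $X$ or $Y$. By general position modulo that space, $W$ contains at most $d'-d$ entire planes $P_j$. It meets each other plane in $\mathbb Ru_j$ or $\mathbb Rv_j$. Argue in the same way for $Y'$, and apply Lemma 1 to the users outside the two exceptional sets. ∎

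**Proof of (b).** It suffices to find arbitrarily small nonzero $t\in\mathbb R^m$ for which the vectors $u_j+t_jv_j$ lie in a subspace $X'$ of dimension at most $d$. Indeed, keep $Y$ and the $v_j$, set

$$u'_j=\frac{u_j+t_jv_j}{1+t_j},$$

and multiply both weights of user $j$ by $1+t_j$. This preserves $c_j$ and $r_j$, and the weights remain admissible for small $t$. The enrichment ranking changes whenever $t_j\ne0$.

If $k=0$ or $m\le d$, any $t$ works. Otherwise, let $Y_0$ be a complement of $X\cap Y$ in $Y$. Write $v_j=n_j+g_j$ with $n_j\in X\cap Y$ and $g_j\in Y_0$. Define

$$\Phi:\operatorname{Hom}(X,Y_0)\times\mathbb R^m\to Y_0^m,\qquad \Phi(K,t)=\big(K(u_j+t_jn_j)-t_jg_j\big)_{j\le m}.$$

If $\Phi(K,t)=0$, the graph of $K$ is a suitable $X'$. The derivative of $\Phi$ at the origin is $(K,t)\mapsto(Ku_j-t_jg_j)_j$.

We claim that this derivative is onto for almost all tastes. Its minors are polynomials in the tastes, so one example suffices. Let the $g_j$ cycle through a basis $e_1,\dots,e_k$ of $Y_0$, and let the $u_j$ be in general position. For each $s$, the number of users with $g_j\ne e_s$ is at most

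$$m-\lfloor m/k\rfloor=\lceil m(k-1)/k\rceil\le d .$$

Row $s$ of $K$ can therefore prescribe output coordinate $s$ for all these users. The remaining coordinate of each user $j$ is prescribed by $t_j$. This proves the claim.

By the implicit function theorem, $\Phi^{-1}(0)$ is near the origin a manifold of dimension $dk-m(k-1)>0$. Since the $u_j$ span $X$, a solution with $t=0$ has $K=0$. So there are arbitrarily small solutions with $t\ne0$. ∎

**Lemma 3.** *Let $k=d\ge2$, and let $J$ equal $I$ on $X$ and $-I$ on $Y$. For almost all tastes of $d+2$ users, every linear map $M:Z\to Z$ satisfying $Mu_j\wedge v_j+u_j\wedge Mv_j=0$ for all $j$ is a multiple of $J$.*

*Proof.* Write $M$ in blocks $M_X:X\to X$, $M_Y:Y\to Y$, $K:X\to Y$ and $K'':Y\to X$. Under the decomposition $\bigwedge^2Z=(X\otimes Y)\oplus\bigwedge^2Y\oplus\bigwedge^2X$, the equations become

$$M_Xu_j\otimes v_j+u_j\otimes M_Yv_j=0,\qquad Ku_j\wedge v_j=0,\qquad u_j\wedge K''v_j=0 .$$

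Rescale the tastes by nonzero factors so that $u_{d+1}=\sum_{i\le d}u_i$ and $v_{d+1}=\sum_{i\le d}v_i$.

The first equation gives scalars $s_j$ with $M_Xu_j=s_ju_j$ and $M_Yv_j=-s_jv_j$. User $d+1$ forces $s_1=\dots=s_d=:s$. Hence $M_X=sI$ and $M_Y=-sI$.

The second gives $Ku_j=t_jv_j$. In the same way, $K=tK_0$ for a scalar $t$, where the isomorphism $K_0$ sends $u_i$ to $v_i$ for $i\le d$. This map depends only on the first $d+1$ users. Since $d\ge2$, almost surely $v_{d+2}$ is not parallel to $K_0u_{d+2}$. So $K=0$, and by symmetry $K''=0$. ∎

**Proof of (c).** If $m\le d+1$, then $m(d-1)<d^2$ and (b) applies. If $m\ge d+2$, the planes span the $2d$-dimensional space $Z$, so any explanation has $Z=X'\oplus Y'$. Its reflection $J'$ satisfies the equations of Lemma 3, because $u'_j\wedge v'_j\sim u_j\wedge v_j$. Thus $J'=\pm J$ and $\{X',Y'\}=\{X,Y\}$. Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

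Let $X_z$ and $Y_z$ be the spans of the gradients at $z$ of the components of $x$ and $y$. For fixed $z$, the map

$$(\alpha_j,\beta_j)_j\mapsto(\nabla u_j(z),\nabla v_j(z))_j$$

is an affine surjection onto $(X_z\times Y_z)^m$. Fix a countable dense set $\Omega_0\subset\Omega$. For almost all $(\alpha_j,\beta_j)_j$, the gradients avoid the exceptional null set of Appendix A at every $z\in\Omega_0$. In particular, $\nabla c_j$ and $\nabla r_j$ are nonzero on $\Omega_0$.

Take any explanation. The open set where $\nabla c'_j\ne0$ is dense. Otherwise $c'_j$ would be constant on a ball, and so would $c_j$, which is impossible. The same holds for $r'_j$. Intersecting these $2m$ open dense sets with $\Omega_0$ leaves a dense set $\Omega_1$.

At $z\in\Omega_1$ we have $\nabla c'_j\sim\nabla c_j$, since otherwise some direction would raise one function and lower the other. Likewise $\nabla r'_j\sim\nabla r_j$. By the chain rule, the true gradients form a linear model, up to positive factors, with weights

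$$\lambda_j^C=\frac{\partial_1C_j}{\partial_1C_j+\partial_2C_j}<\frac{\partial_1F_j}{\partial_1F_j+\partial_2F_j}=\lambda_j^F .$$

The primed gradients form an explanation of this model. Theorem 1 gives

$$\nabla u'_j\sim\nabla u_j\quad\text{and}\quad\nabla v'_j\sim\nabla v_j\qquad\text{on }\Omega_1. \tag{2}$$

**(a)** Near an item with $\nabla u_j\ne0$, choose a $C^1$ coordinate box whose first coordinate is $u_j$. By (2) and continuity, the other partial derivatives of $u'_j$ vanish. Thus $u'_j=g(u_j)$ on the box. The derivative of $g$ is continuous and positive on a dense set, so $g$ is strictly increasing.

**(b)** The space $X_z$ varies continuously with $z$, so (2) gives $\nabla u'_j(z)\in X_z$ everywhere. Hence $u'_j$ is constant on each level set of $x$, these being connected submanifolds. Likewise $v'_j$ is constant on each level set of $y$.

Given items $z_1,z_2$, choose $z_3$ with $x(z_3)=x(z_2)$ and $y(z_3)=y(z_1)$. In both models, $z_3$ has the enrichment of $z_2$ and the temptation of $z_1$. Therefore

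$$u_j(z_1)\ge u_j(z_2)\iff c_j(z_1)\ge c_j(z_3)\iff c'_j(z_1)\ge c'_j(z_3)\iff u'_j(z_1)\ge u'_j(z_2).$$

The arguments for temptation are symmetric. ∎

## C Proof of Theorem 3

**Conditional means.** Fix a user and drop the index $j$. Scale $c$ to unit length, and let $\xi$ be the outside score on this scale. Write $r=sc+te$, where $t>0$ and $e$ is a unit vector orthogonal to $c$. Given the user, let

$$p=\mathbb E[Az],\qquad q=\mathbb E[ARz]=\mathbb E[Af(r\cdot z)z].$$

Both have norm at most 1. Orthogonal components of $z$ are independent and centered. Therefore $q\in\operatorname{span}(c,e)$ and $p=\alpha c$, where $\alpha=\mathbb E\varphi(\xi)>0$ and $\varphi$ is the standard normal density.

To compute $\beta=e\cdot q$, condition on $c\cdot z$ and $\xi$. The result is $A$ times the covariance of a standard normal variable with a nonconstant nondecreasing function of it. This covariance is positive, so $\beta>0$. Independence of the rounds and (1) give

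$$\omega:=\mathbb E[w\mid\text{user}]=q\wedge p=(\alpha\beta/t)\,r\wedge c\sim u\wedge v .$$

Using independence again and averaging over users, $Q=\mathbb E[L_\omega^*L_\omega]$ and $B=\mathbb E[\omega pp^\top]$.

**Positivity.** The operator $Q$ is positive semidefinite, and $QJ=0$. If $QM=0$, then $L_{u\wedge v}(M)=0$ almost surely. This equation is invariant under scaling, and the directions have a density, so it holds on a subset of $X\times Y$ of positive measure. That subset contains $d+2$ pairs to which Lemma 3 applies. Hence $\ker Q=\mathbb RJ$ and $\gamma>0$.

Next, $Jp\wedge p=2\,\Pi p\wedge(I-\Pi)p\sim u\wedge v$. It follows that

$$\langle J,B\rangle=\tfrac12\,\mathbb E\langle\omega,Jp\wedge p\rangle>0 .$$

Since $\|a\wedge b\|_{\rm op}\le|a||b|$, we also have $\gamma\le4$ and $\tau\le\|B\|\le1$.

**Concentration.** The operator $L_{a\wedge b}$ has norm at most $2|a||b|$. Its rank is at most $2D$, because its value depends only on $Ma$ and $Mb$. Thus $L_w^*L_{w'}$ has squared Hilbert–Schmidt norm at most $32D\prod_{t=1}^4|z_t|^2$, whose mean is $32D^5$. Similarly, $\mathbb E\|wp_4p_3^\top\|^2\le D^4$. Users are independent, so Markov's inequality gives, with probability at least $1-\delta$,

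$$\|\hat Q-Q\|_{\rm op}\le8\sqrt{\frac{D^5}{m\delta}}\le\frac{0.08\,\gamma\varepsilon}{\Lambda^3},\qquad \|\hat B-B\|\le\sqrt{\frac{2D^4}{m\delta}}\le\frac\tau4 .$$

Here we used $\Lambda^2\ge\operatorname{tr}(J^2)=D\ge1$.

**Perturbation.** We use the following form of the Davis–Kahan theorem [18]. If a simple eigenvalue of a symmetric operator is at distance $\gamma$ from the others, then a symmetric perturbation of operator norm $\eta$ moves the corresponding unit eigenvector by at most $2^{3/2}\eta/\gamma$, up to sign. So for one sign of $\hat M$,

$$\theta:=\|\hat M-J/\Lambda\|\le\frac{\varepsilon}{4\Lambda^3}.$$

For this sign, $\langle\hat M,\hat B\rangle\ge\tau-\theta-\tau/4>0$, so the algorithm selects it.

Put $\rho=\Lambda^2\operatorname{tr}(\hat M^2)/D$. Then $|\rho-1|\le2\theta\Lambda^2/D\le\frac12$. In particular, the trace is positive and $|\rho^{-1/2}-1|\le|\rho-1|$. Finally,

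$$2\|\hat\Pi-\Pi\|=\|\Lambda\rho^{-1/2}\hat M-J\|\le\Lambda\big(|\rho-1|+\theta\big)\le\varepsilon .\qquad∎$$

## D Proof of Theorem 4

**(a)** We bound the error in the index, and then its effect on the strategy.

*Bias.* Let $a=c_j\cdot(z-o)$ and $b=u_j\cdot(z-o)$, so that $|b|\le2$. The quantities $((a+hb)^+-a^+)/h$ and $b\,\mathbf 1\{a\ge0\}$ both lie between $0$ and $b$, and they agree when $|a|>2h$. Hence

$$\left|\frac{S_z(c_j+hu_j)-S_z(c_j)}h-G(z)\right|\le2\psi(2h).$$

*Estimation error.* The function $S_z$ is positively homogeneous and 2-Lipschitz. Also $H_i(t)=\mathbb E(t-c_i\cdot o)^+$, which is 1-Lipschitz in $c_i$. So $\hat H_j(\hat c_j\cdot z)$ is within $2\varepsilon$ of $S_z(\hat c_j)$, and within $4\varepsilon$ of $S_z(c_j)$.

Since $|c_i-\bar w|\le2\varepsilon$, the value $\hat H_i(\bar w\cdot z)$ is within $3\varepsilon$ of $S_z(\bar w)$. We have $|w|\le\frac32$ and $|w-(c_j+hu_j)|\le\frac32\varepsilon$. Thus $|w|\hat H_i(\bar w\cdot z)$ is within $7.5\varepsilon$ of $S_z(c_j+hu_j)$. Altogether,

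$$\max_z|\hat G(z)-G(z)|\le\eta:=2\psi(2h)+12\varepsilon/h .$$

*Effect on the strategy.* As observed in [2], offering a menu is equivalent to offering its item of highest choice score. For any index $g$ on the catalog, let $V_g=\mathbb E\sum_{t\le T}g(z_t)$, where $z_t$ is the recommendation in round $t$ and an empty recommendation has index zero. Expected enrichment equals $T\,\mathbb E[u_j\cdot o]+V_G$.

Greedy recommendation by $g$ maximizes $V_g$. This is Theorem 1 of [2] for a general index, and we include a short proof. Draw in advance a separate sequence of outside options for each item, to be used on its successive showings. Let $N_z\le\infty$ be the showing on which $z$ is first accepted. No strategy shows $z$ more than $N_z$ times. Its total is therefore at most the sum of the $T$ largest entries in a list with $N_z$ copies of each $g(z)$ and $T$ zeros. Greedy attains this sum.

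Applying this with $g=\hat G$ gives

$$V_G(\text{learned})\ge V_{\hat G}(\text{learned})-\eta T\ge V_{\hat G}(\text{optimal})-\eta T\ge V_G(\text{optimal})-2\eta T .$$

**(b)** The catalog is finite, so $\psi(s)\to\psi(0)=0$ as $s\downarrow0$. Choose $h$, and then $\varepsilon$, so that the bound in (a) is at most $\zeta T$. It remains to meet the hypotheses of (a). Draw $m$ users from the population, and give each of them and user $j$ an additional $2N$ warm-up rounds. Put

$$\Delta=\sqrt{\frac{D+\log(2m/\delta)}N}.$$

*Choice vectors.* Let $\hat c$ be the normalized average of $Az$ over a user's first $N$ rounds. The mean of $Az$ is $\alpha c$, with $\alpha\ge\varphi(1)$. Each projection of $Az$ is bounded in absolute value by the corresponding projection of $z$. Sub-Gaussian concentration over a net of the sphere [17], with a union bound, gives $|\hat c-c|=O(\Delta)$ for all users with probability at least $1-\delta/4$.

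*Curves.* Over the other $N$ rounds, let $\hat H(t)$ be the average of

$$A\,\mathbf 1\{-1\le\hat c\cdot z\le t\}/\varphi(\hat c\cdot z).$$

These terms are bounded by $1/\varphi(1)$ and indexed by a single threshold. By the uniform law of large numbers for threshold classes [17], the average is within $O(\Delta)$ of its mean for all $t$ and all users, with probability at least $1-\delta/4$.

If $A$ were replaced by $\tilde A=\mathbf 1\{\hat c\cdot z\ge c\cdot o\}$, that mean would be exactly $H(t)$. The event $A\ne\tilde A$ requires

$$\big|\tfrac12(c+\hat c)\cdot z-c\cdot o\big|\le\big|\tfrac12(c-\hat c)\cdot z\big| .$$

The two Gaussian variables here are independent, and the first has bounded density when $|c-\hat c|\le1$. So this event has probability $O(|c-\hat c|)$, and $\sup_t|\hat H(t)-H(t)|=O(\Delta)$.

*Enrichment.* Set $\hat u_j=\hat\Pi\hat c_j/|\hat\Pi\hat c_j|$. Then

$$|\hat u_j-u_j|\le\frac{2\big(\|\hat\Pi-\Pi\|+\|\Pi\|\,|\hat c_j-c_j|\big)}{|\Pi c_j|}.$$

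By Theorem 3, $\|\hat\Pi-\Pi\|$ is as small as desired with probability at least $1-\delta/4$ once $m$ is large.

*Comparison user.* The direction of $c_j+hu_j$ lies in the support of the population's choice directions. For large $m$, some user's true choice vector is within $\varepsilon/2$ of it with probability at least $1-\delta/4$. Once the estimation errors above are small enough, that user's estimate is within $\varepsilon$ of $\bar w$.

Choosing $m$ large, and then $N$ large, therefore meets all the hypotheses of (a) with probability at least $1-\delta$. ∎
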